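# The Price of Feasibility in Distributed Mechanism Design for Multicast Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed mechanism, an agent's rate and tax depend only on the messages sent in her neighborhood of a message graph. Known distributed mechanisms for multicast networks respect the link capacities at equilibrium, whereas centralized ones can respect them at every message profile. We determine what the stronger requirement costs. For every multicast network and connected message graph, the supremum of the fraction of optimal welfare that can be guaranteed at all pure Nash equilibria, over all smooth, increasing, strictly concave valuations, is $1/\rho$ for an explicit packing parameter $\rho$. This value is approached by continuous, individually rational mechanisms whose budget balances at every profile.

We also bound the message cost. For $N$ agents sharing one link, on any message graph of diameter two, total dimension $O(N^{3/2})$ gives efficiency arbitrarily close to one. On some of these graphs, dimension $D\ge N$ allows efficiency only $O(D/N^{3/2})$. This limit applies to mechanisms that have a continuous equilibrium selection, or that induce continuous games with compact convex message spaces and convex best responses. It is tight up to a factor $O(\log^2N)$ once $D$ exceeds a constant multiple of $N\log N$.

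**Keywords:** distributed mechanism design, rate allocation, off-equilibrium feasibility, message dimension, Nash equilibrium

## I. Introduction

Nash equilibrium (NE) is usually justified in network allocation problems by the expectation that agents will learn it through repeated play. Link capacities are hard constraints during this process too. For that reason Sinha and Anastasopoulos [3] regard feasibility off equilibrium as a practical necessity. Their centralized multicast mechanism obtains it by radial allocation, which scales all demands by a common factor. Feasibility at all profiles is also a classical requirement in implementation theory [6].

Heydaribeni and Anastasopoulos [1], [2] dispensed with the central authority. In their mechanism each rate and tax is computed from neighbors' messages. It fully implements the optimum, and "summary" messages keep its dimension linear in the number of agents. Related distributed mechanisms appear in [4], [5]. In [1], however, each agent computes her own scaling factor, and the factors are guaranteed to agree only at NE. This leaves a basic question about the approach: can the center be removed while the capacity constraints are kept, and at what cost?

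We answer this question with three results.

**(a) The cost in welfare.** For every network and connected message graph, the best efficiency of an always feasible distributed mechanism is $1/\rho$, as a supremum. For a single link, $\rho$ is the largest number of agents from different groups that are pairwise more than two hops apart.

**(b) A mechanism that approaches this value.** It is continuous and individually rational, and has a unique equilibrium allocation. Money passes only between neighbors, so no tax collector is needed. The assumptions of [1] on link subgraphs and group leaders are not used.

**(c) The cost in messages.** For one link and diameter two, the worst-case dimension needed for constant efficiency is $\Theta(N^{3/2})$, under a regularity condition stated in Section II. A regular mechanism of linear dimension can be held to efficiency $O(N^{-1/2})$ on a graph where longer messages give $1-\varepsilon$. We determine the trade-off between these extremes up to logarithmic factors.

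Several ideas come from other areas. Safety through intersecting neighborhoods, and the role of projective planes, are familiar from quorum systems [7]. Our certificates and gluing arguments are in the style of proof labeling schemes [8]. Local algorithms for packing problems [9] and truthful local mechanisms [10] restrict which *inputs* a node sees. Here, by contrast, equilibrium messages may carry information over any distance, but every agent may relay it falsely. The mechanism uses Kelly's money bids [11] and the neighbor proxies of [1].

Classical bounds on message spaces come from dimension counting or fooling sets [12], [13]. Ours comes from a version, for Nash equilibria, of the topological Tverberg theorem [14], obtained by adapting the deleted-join proof in [15]. Borsuk–Ulam arguments have been used before for continuous encodings [16] and for equilibrium existence [17]. The nearly matching construction uses the list-decoding theorem for generic Reed–Solomon codes [18], [19].

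Section II gives the model and Section III the mechanism. Section IV determines the best efficiency, and Section V treats the message dimension. Section VI concludes. The lemmas are proved in the Appendix.

## II. Model

The network is that of [1], [3]. The agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, are partitioned into groups $1,\dots,K$, and $k(i)$ is the group of agent $i$. There are $L$ links. Link $l$ has capacity $c^l>0$ and is used by the agents in $\mathcal N^l$. Every agent uses at least one link.

Let $b_k^l(x)$ be the largest rate $x_i$ among the members of group $k$ in $\mathcal N^l$, or $0$ if there are none. The feasible set is
$$X=\Big\{x\in\mathbb R_+^N:\ \sum_k b_k^l(x)\le c^l\ \text{ for all } l\Big\}.$$
It is compact, convex and downward closed in $\mathbb R^N_+$, and it contains a strictly positive vector.

Valuations $v_i:\mathbb R_+\to\mathbb R$ are increasing, strictly concave and twice continuously differentiable, and are normalized by $v_i(0)=0$. In particular $v_i'>0$. The optimal welfare is
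$$W^*=\max_{x\in X}\sum_i v_i(x_i).$$

### A. Mechanisms and Efficiency

The message graph is a connected undirected graph on $\mathcal N$, of diameter $\delta$. It need not be a tree. We write $\mathcal N[i]$ for agent $i$ together with her neighbors.

A mechanism has message spaces $\mathcal M_i$, allocation functions $\hat x_i$ and taxes $\hat t_i$. Agent $i$'s utility is $v_i(\hat x_i(m))-\hat t_i(m)$. If $\mathcal M_i\subseteq\mathbb R^{d_i}$, the *dimension* of the mechanism is $D=\sum_i d_i$. The mechanism is

- *distributed* if $\hat x_i$ and $\hat t_i$ depend only on the messages of $\mathcal N[i]$;
- *always feasible* if $\hat x(m)\in X$ for every profile $m$.

As in [1], NE means pure NE. The *efficiency* of a mechanism is the largest $\alpha$ such that, for all valuations, a NE exists and every NE has welfare at least $\alpha W^*$. It is zero if existence fails.

One real number can encode arbitrarily much data, so lower bounds on dimension customarily assume some regularity [12]. We call a mechanism *regular* if at least one of the following holds.

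**(R1)** The message spaces are compact and convex, $\hat x$ and $\hat t$ are continuous, and best response sets are convex. The last condition holds, for example, when utilities are concave in own messages.

**(R2)** For every family of valuation profiles $v^w$, $w\in[0,1]^N$, whose derivatives $(v_i^w)'(x)$ are jointly continuous in $(w,x)$, a NE can be selected continuously in $w$.

A mechanism is *admissible* if it has all of the following properties:

- it is distributed, always feasible and continuous;
- $\sum_i\hat t_i(m)=0$ for every $m$;
- for all valuations, there is exactly one NE allocation, and every NE gives every agent nonnegative utility;
- it satisfies (R2).

### B. The Packing Parameters

Two distinct agents $i,j$ are *close* if $\mathcal N[i]\cap\mathcal N[j]\ne\emptyset$, and *far* otherwise. Take disjoint sets $S_1,\dots,S_r$ such that agents in different sets are far, and take $x^1,\dots,x^r\in X$. The vector that equals $x^j$ on each $S_j$, and zero elsewhere, is called a *patchwork*. Define
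$$\rho=\min\{\kappa:\ \text{every patchwork lies in }\kappa X\}.$$
Let $\nu$ be the largest number of pairwise far agents that use a common link and belong to distinct groups.

**Fact 1.** We have $1\le\rho\le\nu$, and $\rho=\nu$ when all capacities are equal.

Every point of $X$ is a patchwork, so $\rho\ge1$. The load of a patchwork on link $l$ is the sum of the positive rates of certain agents in $\mathcal N^l$ from distinct groups. These agents meet at most $\nu$ of the sets $S_j$, and each set contributes at most $c^l$. Hence $\rho\le\nu$. If all capacities equal $c$, giving rate $c$ to a single agent is feasible, so some patchwork has load $\nu c$.

## III. Distributed Mechanism

The mechanism is built from a rule that says what each agent should announce about the intended allocation. Different rules will give different efficiencies and dimensions.

### A. Certificates

A *certificate* is a collection of continuous maps $\sigma_h:X\to\mathbb R^{e_h}$, $h\in\mathcal N$. Its *size* is $E=\sum_h e_h$.

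Suppose that each agent $i$ in a set $R$ has a *view* $x^i\in X$ of the allocation. The views are *consistent* if
$$\sigma_h(x^i)=\sigma_h(x^j)\quad\text{for all } i,j\in R,\ h\in\mathcal N[i]\cap\mathcal N[j].$$
The certificate has *factor* $\kappa\ge1$ if, for every $R$ and all consistent views, the vector equal to $x_i^i$ for $i\in R$ and zero elsewhere lies in $\kappa X$. Subfamilies of consistent views are consistent. It is therefore enough to check that
$$\sum_{i\in R}x_i^i\le\kappa c^l \tag{1}$$
whenever $R\subseteq\mathcal N^l$ consists of agents from distinct groups.

Fix a certificate with factor $\kappa$, and fix $\varepsilon\in(0,1)$. Put $\beta=(1-\varepsilon)/\kappa$, and choose $\eta>0$ with $2\eta\mathbf 1\in\varepsilon^2X$.

### B. Message Components

Take a breadth-first spanning tree with root $o$. Let $\Phi(i)$ be the parent of $i\ne o$, and let $\Phi(o)$ be a child of $o$.

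Agent $i$ sends $m_i=(y_i,z_i)$, where $y_i\in\mathbb R_+$ is a money bid and $z_i$ is a real vector. Each entry of $z_i$ has a *target*. The target is a function of the neighbors' messages and does not depend on $m_i$. There are three kinds of entries.

1. Each $i\ne o$ has an entry for the bid of each strict descendant $j$. Its target is $y_j$ if $j$ is her child. Otherwise it is the corresponding entry of the child whose subtree contains $j$.
2. Each $i$ has entries $(\pi_h,s_h)\in\mathbb R\times\mathbb R^{e_h}$ for every $h$ in her subtree, herself included. They stand for the logarithm of $h$'s price and for $h$'s summary. For $i\ne o$, the targets are the corresponding entries of her parent.
3. Agent $\Phi(o)$ has $N+1$ further entries. Their targets are $y_o$ and the vector $\pi\in\mathbb R^N$ quoted by the root.

The root thus hears from her children a copy $\tilde y$ of all bids and a copy $\tilde\pi$ of her own vector $\pi$. Let $\Pi$ be the Euclidean projection onto $\beta X$, and set
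$$a_h=\tilde y_he^{-\tilde\pi_h},\qquad \bar a=\Pi\big(a+e^{\tilde\pi}\big),$$
where the exponential is taken coordinatewise. The root's targets are
$$\tilde\pi+a-\bar a\ \text{ for }\pi,\qquad \sigma_h(\bar a/\beta)\ \text{ for } s_h. \tag{2}$$
The root is strategic and is trusted no more than any other agent.

We write $\Delta_i$ for the Euclidean distance from $z_i$ to its vector of targets.

### C. Allocation Functions

Given summaries $s=(s_h)$ and a constant $H>0$, the *allowance* of agent $i$ is
$$U_i(s)=\max_{x\in X}\Big(x_i-H\max_{h\in\mathcal N[i]}\|s_h-\sigma_h(x)\|\Big)^+ .$$
It is large only if some feasible allocation that gives her a large rate explains the summaries around her.

Let $s^{(i)}$ consist of the summary that each neighbor of $i$ quotes for herself, together with the target of $i$'s own entry $s_i$. Let $\pi_i^\circ$ be the target of her own entry $\pi_i$. Her rate is
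$$\hat x_i(m)=\frac{\eta}{1+\Delta_i}+\min\Big\{y_ie^{-\pi_i^\circ},\ \eta+\beta\big(U_i(s^{(i)})-H\Delta_i\big)^+\Big\}. \tag{3}$$
The first term rewards correct relaying. The second lets her buy rate at a price she does not control, up to a cap. The reserve $\eta$ keeps this cap slack at NE.

### D. Tax Functions

Each agent pays her bid to the neighbor $\Phi(i)$, so
$$\hat t_i(m)=y_i-\sum_{j:\,\Phi(j)=i}y_j .$$
All penalties are imposed through rates.

## IV. Mechanism Properties

**Fact 2.** The mechanism is distributed and continuous, its taxes sum to zero at every profile, and its dimension is $O(\delta(N+E))$.

The first three claims follow from the definitions. For the last, each bid, price and summary is repeated along one tree path of length at most $\delta$, and $\Phi(o)$ has $N+1$ extra entries.

**Theorem 1 (Price of Feasibility).** Consider any multicast network and any connected message graph.

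(a) Every always feasible distributed mechanism has efficiency at most $1/\rho$, whatever its message spaces.

(b) For every $\varepsilon\in(0,1)$, some admissible mechanism has efficiency at least $(1-\varepsilon)/\rho$.

(c) Suppose that there is one link, and that some two agents from different groups are not adjacent. If an always feasible distributed mechanism has the optimum among its NE allocations for all valuations, then its efficiency is zero.

For a single link, nearly full efficiency is thus possible exactly when all competitors are within two hops of each other. By (c), the loss $\varepsilon$ cannot then be avoided if some two competitors are not adjacent. If $N$ singleton groups share one link and the message graph is a path, then $\rho=\lceil N/3\rceil$.

The proof rests on four lemmas. The first two concern the mechanism of Section III.

**Lemma 2 (Feasibility).** If $H$ is large enough, then $\hat x(m)\in X$ for every $m$.

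We fix such an $H$ from now on.

**Lemma 3 (Equilibria).** Let $a^*$ maximize $\sum_iv_i(\eta+a_i)$ over $\beta X$. A NE exists, and every NE has allocation $\eta\mathbf 1+a^*$ and is individually rational. The mechanism satisfies (R2) and has efficiency at least $\beta$.

Together with Fact 2, these lemmas give the following conversion, which is also used in Section V.

> $(\ast)$ A certificate of size $E$ and factor $\kappa$ yields an admissible mechanism of dimension $O(\delta(N+E))$ and efficiency at least $(1-\varepsilon)/\kappa$.

The next two lemmas apply to an arbitrary always feasible distributed mechanism.

**Lemma 4 (Gluing).** If, for all valuations, some message profile has welfare at least $\alpha W^*$, then $\alpha\le1/\rho$.

Incentives play no part in this lemma, so a change of solution concept would not remove the bound.

**Lemma 5 (Lockout).** Under the hypotheses of Theorem 1(c), there are valuations and equilibria whose welfare is an arbitrarily small fraction of $W^*$.

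*Proof of Theorem 1.* Parts (a) and (c) follow from Lemmas 4 and 5. For (b), take $\sigma_h(x)=x$ for every $h$. Given consistent views on $R$, split $R$ into the connected components of the closeness relation. The views are equal within a component, and agents in different components are far. The vector of the values $x_i^i$ is therefore a patchwork. The certificate has factor $\rho$, and $(\ast)$ applies. ∎

## V. Reducing the Message Dimension

In the last proof every agent announces the whole allocation. We now ask how short the summaries can be. Implied constants in this section are absolute.

**Theorem 6 (Dimension and Efficiency).** Parts (a) and (b) hold for every multicast network and connected message graph.

(a) For every $\varepsilon\in(0,1)$, some admissible mechanism has dimension $O(\delta LN^{3/2})$ and efficiency at least $(1-\varepsilon)/\nu$.

(b) For every $\tau\in[1,\sqrt N]$, some admissible mechanism has dimension $O(\delta LN^{3/2}\tau^{-1}\log N)$ and efficiency $\Omega\big(1/(\nu\tau\log N)\big)$.

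(c) Let $N=q^2+q+1$ for a prime power $q$, and let $N$ singleton groups share one link. There is a message graph of diameter two on which every regular, always feasible, distributed mechanism of dimension $D$ has efficiency at most
$$\frac{6(D+2N)}{N^{3/2}} .$$
The bound is witnessed by valuations with $v_i'\le2$.

Consider one link and diameter two, so that $\rho=\nu=1$. Let $N$ be as in (c), and let $D$ exceed a suitable constant times $N\log N$. The best efficiency that regular mechanisms of dimension at most $D$ can guarantee on all such instances lies between
$$\Omega\Big(\min\Big\{1,\frac{D}{N^{3/2}\log^2N}\Big\}\Big)\quad\text{and}\quad O\Big(\min\Big\{1,\frac{D}{N^{3/2}}\Big\}\Big).$$

The constructions come from two certificates. In both, each close pair $\{i,j\}$ is assigned one *referee* in $\mathcal N[i]\cap\mathcal N[j]$.

**Lemma 7 (Interval Certificate).** There is a certificate with factor $\nu$ and size at most $4LN^{3/2}$.

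Here each group occupies an interval of the link, and announced endpoints keep the intervals of close competitors apart. With shorter messages, a referee can no longer spend one number on each pair that needs it. Instead she announces a few values of polynomials that encode the allocation.

**Lemma 8 (Polynomial Certificate).** Let $\Lambda=\lfloor\log_2N\rfloor+1$ and $\tau\in[1,\sqrt N]$. There is a certificate with factor $18\nu\tau\Lambda$ and size at most $3L\Lambda N^{3/2}/\tau$.

For the lower bound we use nearly linear valuations. For $\zeta\in(0,1]$ and $w\in[0,1]^N$, put
$$v_i^w(x)=(w_i+\zeta)\,g_\zeta(x),\qquad g_\zeta(x)=\zeta^{-1}\ln(1+\zeta x). \tag{4}$$
Their slopes are at most $2$. Also $g_\zeta(x)\le x$, and $g_\zeta(x)\to x$ uniformly on bounded sets as $\zeta\to0$.

**Lemma 9 (Tverberg Theorem for Equilibria).** Consider a regular mechanism, an agent $h$, a prime $r$, and a set $S\subseteq\mathcal N$ with $|S|\ge(r-1)(d_h+2)$. For every $\zeta\in(0,1]$ there are $w^1,\dots,w^r\in[0,1]^N$ and profiles $m^1,\dots,m^r$ such that

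- the supports of the $w^j$ are disjoint subsets of $S$, and each $w^j$ has coordinate sum $1/r$;
- $m^j$ is a NE for $v^{w^j}$;
- $m_h^1=\dots=m_h^r$.

Thus an agent with a short message must send the same message in equilibria at which entirely different agents value the link.

*Proof of Theorem 6.* Parts (a) and (b) follow from $(\ast)$ and Lemmas 7 and 8, with $\varepsilon=1/2$ in (b).

For (c), normalize the capacity to $1$ and use the polarity graph [20]. Its vertices are the points of the projective plane over $\mathbb F_q$. Distinct points are adjacent when their representing vectors are orthogonal. Exactly one point is orthogonal to two given distinct points. Hence the diameter is two, and two vertices have at most one common neighbor. Every degree is at least $q$.

Choose $h$ with $d_h\le D/N$. Her neighbors induce a graph of maximum degree at most one, so they contain an independent set $S$ of size $n\ge q/2$. For distinct $i,j\in S$,
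$$\mathcal N[i]\cap\mathcal N[j]=\{h\}. \tag{5}$$
Since $N\le2q^2$,
$$\frac{2(d_h+2)}{n}\le\frac{6(D+2N)}{N^{3/2}} .$$
If $n<d_h+2$, the claimed bound exceeds one and there is nothing to prove. Otherwise Bertrand's postulate gives a prime $r$ with
$$\frac{n}{2(d_h+2)}<r\le\frac{n}{d_h+2}+1 .$$
It remains to show that the efficiency is at most $1/r$.

Apply Lemma 9. For each $j$ and each $i\in\operatorname{supp}w^j$, let the agents of $\mathcal N[i]$ send their messages from $m^j$. By (5), only $h$ receives more than one instruction, and her instructions agree. Complete the profile arbitrarily. The mechanism is distributed and this profile is feasible, so
$$\sum_{j=1}^r\ \sum_{i\in\operatorname{supp}w^j}\hat x_i(m^j)\le1 .$$

For some $j$ the inner sum is at most $1/r$. Let $\omega=\max_iw_i^j$, so $\omega\ge1/(rn)$. The welfare at the equilibrium $m^j$ is at most $\omega/r+\zeta$, while $W^*\ge\omega g_\zeta(1)$. Their ratio is at most $(1/r+\zeta rn)/g_\zeta(1)$, which tends to $1/r$ as $\zeta\to0$. ∎

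## VI. Conclusion

The mechanism of [1] guarantees feasibility at equilibrium, and our results show that in general no efficient distributed mechanism can guarantee it everywhere. Feasibility at all profiles costs exactly the factor $\rho$ in worst-case welfare. Continuity, individual rationality and budget balance at all profiles do not lower this supremum. Even when $\rho=1$, a regular mechanism may need dimension of order $N^{3/2}$ to retain a constant share of the welfare.

The results have three limitations. First, the dimension bounds are shown to match only in the worst case over instances with bounded $\delta$, $\nu$ and $L$, and a factor $\log^2N$ remains in the intermediate range. Second, the mechanisms are existence results: we do not bound $H$ or the time needed to compute the allowances. Third, we prove no convergence of learning dynamics. What is guaranteed is that no process of play, convergent or not, overloads a link or unbalances the budget.

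## References

[1] N. Heydaribeni and A. Anastasopoulos, "Distributed mechanism design for multicast transmission," arXiv:1803.08111, 2018.

[2] N. Heydaribeni and A. Anastasopoulos, "Distributed mechanism design for network resource allocation problems," arXiv:1904.01222, 2019.

[3] A. Sinha and A. Anastasopoulos, "Mechanism design for resource allocation in networks with intergroup competition and intragroup sharing," arXiv:1307.2569, revised 2017.

[4] A. Sinha and A. Anastasopoulos, "Distributed mechanism design with learning guarantees," arXiv:1703.05641, 2017.

[5] X. Wei and A. Anastasopoulos, "Mechanism design for demand management in energy communities," arXiv:2012.00952, 2020.

[6] A. Postlewaite and D. Wettstein, "Feasible and continuous implementation," *Review of Economic Studies*, vol. 56, 1989.

[7] M. Maekawa, "A $\sqrt N$ algorithm for mutual exclusion in decentralized systems," *ACM Transactions on Computer Systems*, vol. 3, 1985.

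[8] A. Korman, S. Kutten, and D. Peleg, "Proof labeling schemes," *Distributed Computing*, vol. 22, 2010.

[9] C. H. Papadimitriou and M. Yannakakis, "Linear programming without the matrix," *Proc. STOC*, 1993.

[10] J. Hirvonen and S. Ranjbaran, "Designing local distributed mechanisms," arXiv:2411.06788, 2024.

[11] F. Kelly, "Charging and rate control for elastic traffic," *European Transactions on Telecommunications*, vol. 8, 1997.

[12] K. Mount and S. Reiter, "The informational size of message spaces," *Journal of Economic Theory*, vol. 8, 1974.

[13] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *Journal of Economic Theory*, vol. 129, 2006.

[14] I. Bárány, S. B. Shlosman, and A. Szűcs, "On a topological generalization of a theorem of Tverberg," *Journal of the London Mathematical Society*, vol. 23, 1981.

[15] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

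[16] R. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, 1989.

[17] R. S. Simon, S. Spież, and H. Toruńczyk, "The existence of equilibria in certain games, separation for families of convex functions and a theorem of Borsuk–Ulam type," *Israel Journal of Mathematics*, vol. 92, 1995.

[18] J. Brakensiek, S. Gopi, and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," arXiv:2206.05256, 2022.

[19] O. Alrabiah, V. Guruswami, and R. Li, "Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields," arXiv:2304.09445, version of March 2024.

[20] P. Erdős, A. Rényi, and V. T. Sós, "On a problem of graph theory," *Studia Sci. Math. Hungar.*, vol. 1, 1966.

[21] T. tom Dieck, *Transformation Groups*. de Gruyter, 1987.

[22] A. Cellina, "Approximation of set valued functions and fixed point theorems," *Annali di Matematica Pura ed Applicata*, vol. 82, 1969.

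## VII. Appendix

### Proof of Lemma 2

We first show that, for large $H$,
$$U(s)\in(1+\varepsilon)\kappa X\quad\text{for all } s. \tag{6}$$
Suppose that (6) fails for summaries $s^n$ and constants $H_n\to\infty$. Along a subsequence, the set $R$ of agents with positive allowance is constant, and the maximizers $x^{i,n}$ defining their allowances converge to points $x^i\in X$.

For $i\in R$ and $h\in\mathcal N[i]$, positivity of the allowance gives
$$\|s_h^n-\sigma_h(x^{i,n})\|\le \max_l c^l/H_n .$$
By continuity of $\sigma$, the limit views are consistent. Their vector $\bar x$ of own rates therefore lies in $\kappa X$. The allowances are at most $\bar x+o(1)\mathbf 1$, which eventually lies in $\kappa X+\varepsilon\kappa X$. This contradiction proves (6).

Now take any profile, and let $s_h$ be the summary that $h$ quotes for herself. On $\mathcal N[i]$, the vectors $s$ and $s^{(i)}$ differ only in component $i$, and there by at most $\Delta_i$. The allowance is nonnegative and $H$-Lipschitz in that component, so
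$$(U_i(s^{(i)})-H\Delta_i)^+\le U_i(s).$$
By (3) and (6),
$$0\le\hat x(m)\le2\eta\mathbf 1+\beta U(s)\in\varepsilon^2X+(1-\varepsilon^2)X=X .\qquad\blacksquare$$

### Proof of Lemma 3

*Necessary conditions.* Agent $i$'s targets do not depend on her own message, and her tax does not depend on $z_i$. With her bid fixed, her rate is strictly decreasing in $\Delta_i$. Hence $\Delta_i=0$ for all $i$ at any NE.

By induction along the tree, all copies are then correct. In particular $\tilde y=y$, $\tilde\pi=\pi$ and $\pi_i^\circ=\pi_i$. Put $p=e^\pi$. By (2) we have $a=\bar a=\Pi(a+p)$, which is equivalent to
$$a\in\beta X,\qquad p\cdot(a'-a)\le0\quad\text{for all } a'\in\beta X. \tag{7}$$

Also $s_h=\sigma_h(a/\beta)$ for every $h$, so $\beta U_i(s^{(i)})\ge a_i$. The cap in (3) therefore exceeds $a_i=y_i/p_i$ by at least $\eta$. For nonnegative bids $y_i'$ near $y_i$, agent $i$'s rate is $\eta+y_i'/p_i$. Optimality of her bid gives
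$$v_i'(\eta+a_i)\le p_i,\quad\text{with equality if } a_i>0 .$$
Combining this with (7), for all $a'\in\beta X$,
$$\sum_iv_i'(\eta+a_i)(a_i'-a_i)\le p\cdot(a'-a)\le0 .$$
By strict concavity $a=a^*$, and the allocation is $\eta\mathbf 1+a^*$.

*Existence.* Set
$$p_i=v_i'(\eta+a_i^*),\quad \pi_i=\ln p_i,\quad y_i=p_ia_i^*,\quad s_h=\sigma_h(a^*/\beta),$$
and let all copies be correct. Optimality of $a^*$ gives (7), so every entry equals its target. Any deviation with bid $y_i'$ yields a rate of at most $\eta+y_i'/p_i$. The concave function $v_i(\eta+y_i'/p_i)-y_i'$ is maximized at $y_i$, where the rate bound is attained. The profile is therefore a NE.

For a family as in (R2), $a^*$ is continuous in $w$ by the maximum theorem. So is the profile just constructed.

*Individual rationality and welfare.* A zero bid gives a nonpositive tax, so equilibrium utilities are nonnegative. If $x^*$ is optimal in $X$, then concavity and $v_i(0)=0$ give
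$$\sum_iv_i(\eta+a_i^*)\ge\sum_iv_i(\beta x_i^*)\ge\beta W^* .\qquad\blacksquare$$

### Proof of Lemma 4

The set of patchworks is compact. Hence some patchwork, with sets $S_j$ and allocations $x^j$, puts load $\rho c^l$ on some link $l$. From each group with positive load on $l$, choose an agent of $\mathcal N^l$ who attains the group maximum. Let $R_j$ be the set of chosen agents in $S_j$. Then
$$\sum_j\sum_{i\in R_j}x_i^j=\rho c^l .$$

Use the valuations (4), with $w$ the indicator vector of $R_j$. As $\zeta\to0$, welfare converges to $\sum_{i\in R_j}x_i$ uniformly on $X$. The hypothesis therefore supplies a profile $m^j$ with
$$\sum_{i\in R_j}\hat x_i(m^j)\ge\alpha\sum_{i\in R_j}x_i^j-o(1).$$

The sets $\bigcup_{i\in R_j}\mathcal N[i]$ are pairwise disjoint, so there is a single profile that agrees with $m^j$ on the $j$-th set for every $j$. At this profile each $i\in R_j$ receives $\hat x_i(m^j)$. The chosen agents belong to distinct groups, so feasibility gives $\alpha\rho c^l-o(1)\le c^l$. Letting $\zeta\to0$ proves the claim. ∎

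### Proof of Lemma 5

Let $c$ be the capacity, and let $i,j$ be nonadjacent agents from different groups. Choose valuations with $v_j'(c)>\sum_{h\ne j}v_h'(0)$.

The optimum has $x_j=c$. Indeed, if $x_j<c$, giving the whole link to $j$'s group gains at least $v_j'(c)(c-x_j)$ and loses at most $\sum_{h\ne j}v_h'(0)(c-x_j)$.

Let $m$ be a NE with the optimal allocation. No deviation of $i$ changes $\hat x_j$, so by feasibility every deviation leaves her with rate zero. Consequently $m$ remains a NE when $v_i$ is multiplied by any $\lambda>1$. Its welfare does not change, while $W^*\ge\lambda v_i(c)\to\infty$. ∎

### Proof of Lemma 7

We form blocks of consecutive groups. Scan the groups in order, and start a new block whenever the next group would bring the current block above $\sqrt N$ agents. Each block is a single group or has at most $\sqrt N$ agents. Two consecutive blocks have more than $\sqrt N$ agents in total, so there are at most $2\sqrt N+1$ blocks.

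For a link $l$, let $B_k(x)=b_1^l(x)+\dots+b_k^l(x)$, with $B_0=0$. The certificate lists the following numbers for each link.

- Every agent lists $B_k$ for the last group $k$ of each block.
- For each close pair $i,j$ in the same block with $k(i)<k(j)$, the referee lists $B_{k(i)}$.

There are at most $N^{3/2}/2$ pairs of the second kind. The size is thus at most $L\big(N(2\sqrt N+1)+N^{3/2}/2\big)\le4LN^{3/2}$.

To check (1), assign to each $i\in R$ the interval
$$I_i=\big[B_{k(i)-1}(x^i),\,B_{k(i)}(x^i)\big)\subseteq[0,c^l).$$
Its length is at least $x_i^i$. Suppose that $i,j\in R$ are close and $k(i)<k(j)$. Whether or not they are in the same block, their referee lists some $B_k$ with $k(i)\le k<k(j)$. By consistency,
$$B_{k(i)}(x^i)\le B_k(x^i)=B_k(x^j)\le B_{k(j)-1}(x^j),$$
so $I_i$ and $I_j$ are disjoint.

The agents whose intervals contain a given point are therefore pairwise far, and there are at most $\nu$ of them. The lengths sum to at most $\nu c^l$. ∎

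### Proof of Lemma 8

We use the following form of the theorem of Brakensiek, Gopi and Makam [18].

**Fact 3.** Let $\xi_1,\dots,\xi_n$ be real numbers that are algebraically independent over $\mathbb Q$. Let $f_1,\dots,f_M$, $M\ge2$, be distinct real polynomials of degree less than $k$. For each $u$, let $I_u$ be a set of these polynomials that take a common value at $\xi_u$. Then
$$\sum_u(|I_u|-1)^+<k(M-1).$$

The version over the reals follows from [19, Lemma 2.4 and Theorem 2.11]. If the inequality failed, those results would give a subfamily of at least two polynomials with the following property. The agreement conditions, as a linear system in the differences of their coefficient vectors, have full column rank when the evaluation points are indeterminates over a finite field. A maximal minor of this system is then a nonzero integer polynomial. It does not vanish at $(\xi_u)$, so the polynomials in the subfamily coincide, a contradiction.

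*Sparse layers.* Fix a link and drop its superscript. For $0\le\lambda\le\Lambda$, let $\theta_\lambda(x)$ be the $2^\lambda$-th largest of $b_1(x),\dots,b_K(x)$, or $0$ if $2^\lambda>K$. Thus $\theta_\Lambda=0$. For $\lambda<\Lambda$, define the layer
$$b_k^{(\lambda)}=\min\{b_k,\theta_\lambda\}-\min\{b_k,\theta_{\lambda+1}\}.$$
The layers are continuous in $x$ and sum to $b$. Layer $\lambda$ has fewer than $2^{\lambda+1}$ nonzero entries, each at most $\theta_\lambda-\theta_{\lambda+1}$. If this difference is positive, at least $2^\lambda$ entries attain it. Hence
$$\sum_{\lambda<\Lambda}2^\lambda(\theta_\lambda-\theta_{\lambda+1})\le\sum_k b_k\le c. \tag{8}$$

With $\mu=2^{\lambda+1}$, encode layer $\lambda$ by the polynomial
$$f^{(\lambda)}(\xi)=\sum_{j=0}^{2\mu-1}\Big(\sum_{k=1}^Kb_k^{(\lambda)}k^j\Big)\xi^j .$$
The difference of two possible values of the layer has fewer than $2\mu$ nonzero entries. By the Vandermonde determinant, distinct values give distinct polynomials.

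*The certificate.* Let $P_h$ be the number of close pairs whose referee is $h$. Give agent $h$ a set of $n_h=\lceil\sqrt{P_h}/\tau\rceil$ evaluation points, chosen so that all points of all agents are algebraically independent. For each link and each $\lambda<\Lambda$, the map $\sigma_h$ lists $\theta_\lambda$ and the values of $f^{(\lambda)}$ at her points.

Since $\sum_hP_h\le N^2$, the Cauchy–Schwarz inequality gives $\sum_h\sqrt{P_h}\le N^{3/2}$. The size is at most
$$L\Lambda(2N+N^{3/2}/\tau)\le3L\Lambda N^{3/2}/\tau .$$

*The factor.* Take $R$ and consistent views as in (1), and split $R$ into the components of the closeness relation. For a component $C$, let $\nu_C$ be the largest number of pairwise far agents in it. Then $\sum_C\nu_C\le\nu$. By consistency, all views in $C$ have the same thresholds $\theta_\lambda$.

Fix $C$ and $\lambda$, and put $\mu=2^{\lambda+1}$. Call $i\in C$ *active* if $b^{(\lambda)}_{k(i)}(x^i)>0$. We claim that
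$$\text{at most } 9\nu_C\tau\mu\Lambda\text{ agents are active.} \tag{9}$$

Sort the active agents into classes according to the vector $b^{(\lambda)}(x^i)$. The members of a class belong to distinct groups in the support of that vector, so a class has fewer than $\mu$ members.

Fix $n\in\{1,2,4,\dots,2^{\Lambda-1}\}$, and consider only the classes with size in $[n,2n)$. Suppose that there are $M\ge1$ of them, containing $t\ge nM$ agents in total. Let $Q$ be the number of close pairs among these agents whose members lie in different classes.

By Turán's theorem, a graph with $t$ vertices and independence number at most $\nu_C$ has at least $t^2/(2\nu_C)-t/2$ edges. At most $t(\mu-1)/2$ pairs lie inside classes. Therefore
$$Q\ge\frac{t^2}{2\nu_C}-\frac{t\mu}{2}. \tag{10}$$

Let $\gamma_h$ be the number of these classes that meet $\mathcal N[h]$. By consistency, their polynomials agree at all $n_h$ points of agent $h$. Fact 3 gives
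$$\sum_hn_h(\gamma_h-1)^+\le2\mu M, \tag{11}$$
and this is trivially true if $M=1$.

Let $Q_h$ count the pairs contributing to $Q$ whose referee is $h$. Then
$$Q_h\le P_h\qquad\text{and}\qquad Q_h\le(2n)^2\binom{\gamma_h}{2}\le\big(2n(\gamma_h-1)^+\big)^2 .$$
Taking the geometric mean of these two bounds,
$$Q_h\le2n(\gamma_h-1)^+\sqrt{P_h}\le2n\tau\,n_h(\gamma_h-1)^+ .$$
Summing over $h$ and using (11), we get $Q\le4\tau\mu nM\le4\tau\mu t$. With (10), this yields $t\le9\nu_C\tau\mu$. There are $\Lambda$ choices of $n$, which proves (9).

Finally, $x_i^i\le\sum_\lambda b^{(\lambda)}_{k(i)}(x^i)$. By (9) and (8),
$$\sum_{i\in C}x_i^i\le\sum_{\lambda<\Lambda}9\nu_C\tau\Lambda\,2^{\lambda+1}(\theta_\lambda-\theta_{\lambda+1})\le18\nu_C\tau\Lambda c .$$
Summing over the components gives (1). ∎

### Proof of Lemma 9

We use three standard results. Throughout, $r$ is prime.

**(T1)** The $n$-fold join of $r$ points is $(n-2)$-connected. With the cyclic action, it receives an equivariant map from every finite free $\mathbb Z_r$-complex of dimension at most $n-1$ [15, Section 6.2].

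**(T2)** Consider an equivariant self-map of the unit sphere of an orthogonal $\mathbb Z_r$-representation whose fixed subspace has dimension at least two. Its degree is congruent modulo $r$ to the degree of its restriction to the fixed sphere [21, Chapter II].

**(T3)** An upper hemicontinuous correspondence from a compact metric space to a compact convex subset of Euclidean space, with nonempty compact convex values, can be approximated by continuous functions into that set. The graphs of these functions can be taken to lie in any given neighborhood of the graph of the correspondence [22].

Regard message profiles as points of $\mathbb R^D$. By appending zero coordinates, we may assume $D\ge2$. We first prove the following claim.

*Claim.* Let $F:[0,1]^N\times\mathbb R^D\to\mathbb R^D$ be bounded and continuous. Then the conclusion of the lemma holds with "$m^j$ is a NE" replaced by "$m^j=F(w^j,m^j)$".

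*Setup.* Let $J$ be the set of tuples $(w^1,\dots,w^r)$ of nonnegative vectors with disjoint supports in $S$ and total coordinate sum $1$. This is the $|S|$-fold join of $r$ points. Define
$$Z_k=\Big\{(u^1,\dots,u^r)\in(\mathbb R^k)^r:\ \sum_ju^j=0\Big\},\qquad V=(\mathbb R^D)^r .$$
The group $\mathbb Z_r$ acts on all these spaces by cyclic shifts. Its action on $Z_k\setminus\{0\}$ is free because $r$ is prime.

Put $d=d_h$. The unit sphere of $Z_{d+2}$ has dimension $(r-1)(d+2)-1\le|S|-1$. By (T1), there is an equivariant map $\varphi$ from this sphere to $J$.

For $\mathbf w\in J$ and $\mathbf m\in V$, form the $r$ vectors $(\sum_iw_i^j,\ m_h^j)\in\mathbb R^{d+1}$ and subtract their mean from each. This defines an equivariant map $\psi(\mathbf w,\mathbf m)\in Z_{d+1}$. It vanishes exactly when all the $w^j$ have sum $1/r$ and all the $m_h^j$ are equal.

Choose $R_0>\sqrt r\,\sup\|F\|$, and let
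$$\Omega=\{(u,\mathbf m)\in Z_{d+2}\oplus V:\ \|u\|\le1,\ \|\mathbf m\|\le R_0\}.$$
For $u\ne0$, write $\mathbf w=\varphi(u/\|u\|)$ and set
$$T(u,\mathbf m)=\Big(\|u\|\,\psi(\mathbf w,\mathbf m),\ \big(m^j-\|u\|F(w^j,m^j)\big)_{j=1}^r\Big).$$
Set also $T(0,\mathbf m)=(0,\mathbf m)$. The map $T:\Omega\to Z_{d+1}\oplus V$ is continuous and equivariant. By the choice of $R_0$, it has no zero with $\|\mathbf m\|=R_0$. A zero with $\|u\|=1$ would prove the claim.

*Existence of a zero.* Suppose that $T$ has no zero on $\partial\Omega$. Embed $Z_{d+1}$ in $Z_{d+2}$ as a proper invariant subspace, and identify $\partial\Omega$ radially with the unit sphere of $Z_{d+2}\oplus V$. Then $T/\|T\|$ is an equivariant self-map of that sphere. It is not surjective, so its degree is $0$.

Points fixed by the group have $u=0$. The restriction of the map to the fixed sphere is therefore the identity, which has degree $1$. This contradicts (T2), and the claim follows.

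*Passing to equilibria.* Under (R2), let $F(w,m)$ be the NE selected for $v^w$, independently of $m$. The claim is then the lemma.

Under (R1), the joint best response correspondence on $[0,1]^N\times\prod_i\mathcal M_i$ satisfies the hypotheses of (T3), by the maximum theorem. Take a sequence of continuous approximations whose accuracy tends to zero. Extend each to $m\in\mathbb R^D$ by first projecting $m$ onto $\prod_i\mathcal M_i$, and apply the claim to it.

The resulting tuples lie in the compact set $J\times(\prod_i\mathcal M_i)^r$, so a subsequence converges. The equation $\psi=0$ holds in the limit. The best response correspondence has a closed graph, so each limiting $m^j$ is a best response to itself under $v^{w^j}$. It is therefore a NE. ∎
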